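\documentclass[a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\err}{\mathrm{err}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\relu}{\mathrm{ReLU}}

\title[Receptive field and sampling complexity]{The receptive field determines the sampling complexity of invertible convolutional residual networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li, Grohs and Petersen showed that uniform recovery of invertible convolutional residual networks suffers from the curse of dimensionality. Their proof places a hat function inside one block whose kernels cover the whole signal. We ask how much $L$ invertible blocks can hide together when each of them sees only $r$ neighbours on either side.

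Invertibility is a real obstacle here: for small Lipschitz constants, a hat function added to the identity can span only about half of the receptive field. Our main result shows that the whole receptive field nevertheless determines the sampling complexity. For signals of length $d$, the optimal uniform error from $m$ nonadaptive samples has the exact order $(md)^{-1/(2rL+1)}$, however small the Lipschitz constants are. For adaptive sampling, and for images, we determine the effective dimension up to a single pixel.
\end{abstract}
\maketitle

\section{Introduction}

Recovering a neural network with a guarantee at every input is much more expensive than recovering it on average. For feedforward ReLU networks in dimension $d$, the optimal uniform error from $m$ point samples decays only like $m^{-1/d}$ \cite{BGV}; see also \cite{GV}. Li, Grohs and Petersen \cite{LGP} extended this lower bound to invertible residual networks (i-ResNets) \cite{BGCDJ} and to their convolutional version (i-Conv-ResNets). They put a hat function of all $d$ variables into a single residual function, which is possible because their kernels are as long as the signal. Invertibility then only limits the height of the hat, and the composition of blocks plays no role.

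This manuscript asks what happens when several blocks have to cooperate. Suppose that each of $L$ blocks sees $r$ neighbours on either side. One block can hold a hat function of $2r+1$ variables, while each output depends on a receptive field of $R=2rL+1$ variables. Which number between $2r+1$ and $R$ takes the place of $d$ in the rate?

There are two reasons to expect a number well below $R$. First, the network consists of only $L$ functions of $2r+1$ variables. For compositional and local models, the number of variables of the constituents governs approximation rates \cite{PMRML} and mean-square learning rates \cite{SH,FCW}. Second, an invertible block has no blank memory and cannot erase anything. A message from one block to the next must be added onto entries of the signal, and any part of it that is not removed again appears in the output. Theorem~\ref{thm:half} confirms that this matters. If the Lipschitz constants are small, the network cannot equal the identity plus a hat function of more than $r(L+1)+1$ consecutive variables. The direct analogue of the construction in \cite{LGP} therefore stops at about $R/2$.

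We show that the answer is nevertheless $R$.
\begin{itemize}
\item For the nonadaptive random algorithms of \cite{LGP}, the optimal error has the exact order $(md)^{-1/R}$, with constants independent of $m$ and $d$ (Theorem~\ref{thm:main}). This holds for general Lipschitz residual functions. It also holds for ReLU networks if the algorithm is deterministic or draws its points from a countable set.
\item For adaptive random algorithms, ReLU networks of a fixed size, and signals or images of any dimension, the error is at least of order $(md)^{-1/(R-1)}$ (Theorem~\ref{thm:adaptive}). Thus invertibility, composition and adaptivity together save at most one pixel of the receptive field. We do not decide whether they save that pixel.
\item If the depth is arbitrary and the sum of the Lipschitz constants is bounded, the same estimates give the logarithm of the optimal error with its exact leading constant (Corollary~\ref{cor:budget}).
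\end{itemize}
The bounds are worst-case statements. They complement positive results that assume regular parameters, such as \cite{DG,GT}. We know of no earlier lower bound for these networks in which the effective dimension grows with the depth.

Several ideas come from elsewhere. The averaging argument of Lemma~\ref{lem:average} is the one used in \cite{BGV,LGP}, and Lemma~\ref{lem:influence} is an elementary estimate of Lieb--Robinson type \cite{LR}. Undoing intermediate results goes back to Bennett \cite{B}, and computing in occupied registers goes back to \cite{BC,BCKLS}. Our comparison of two scalings of one message is related to the interpolation technique of Cook and Mertz \cite{CM}. That a sequential triangular map can be inverted in one parallel step is familiar from autoregressive flows \cite{KSJCSW}. The task here is to work within exactly $L$ blocks, which is the time that information needs just to reach the centre of the receptive field.

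Section~\ref{se:networks} defines the networks. Section~\ref{se:hat} proves the obstruction for hat functions and constructs two substitutes. Section~\ref{se:sampling} derives the sampling bounds, and Section~\ref{se:summary} lists what remains open. We use the following notation.
\begin{itemize}
\item $D,N,r\in\N$ and $d=N^D$. The entries of $x\in\R^d$ are indexed by the \emph{sites} $i\in(\Z/N\Z)^D$. The setting of \cite{LGP} is $D=1$.
\item $Q_j=\{v\in\Z^D:\|v\|_\infty\le rj\}$. The \emph{level} of $v\in\Z^D$ is $\lambda(v)=\lceil\|v\|_\infty/r\rceil$.
\item Lipschitz constants refer to $\|\cdot\|_\infty$, and $\|F\|=\sup_{x\in[0,1]^d}\|F(x)\|_\infty$.
\item $\sigma(t)=\max\{0,t\}$.
\end{itemize}

\section{Invertible residual networks with small kernels}\label{se:networks}

\begin{definition}[Local maps]
A map $G:\R^d\to\R^d$ has radius $\rho$ if there is a function $g$, called its rule, such that $G(x)_i=g\big((x_{i+v})_{\|v\|_\infty\le\rho}\big)$ for all $x$ and all sites $i$.
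\end{definition}

\begin{definition}[i-Conv-ResNets of radius $r$]
For $L\in\N$ and $0<\kappa<1$, let $U_{L,\kappa}$ be the set of maps
\begin{equation}\label{eq:network}
F=(\id+G_L)\circ\dots\circ(\id+G_1)
\end{equation}
in which every $G_\ell$ has radius $r$ and $\Lip(G_\ell)\le\kappa$. Let $U^{\relu}_{L,\kappa}$ be the subset in which all rules are piecewise affine with finitely many pieces.
\end{definition}

Each block is invertible because $\kappa<1$. A convolutional network with periodic padding, one input and one output channel has radius $r$ if the radii of its kernels add up to at most $r$ along its layers. Conversely, every continuous piecewise affine function is a ReLU network \cite{ABMM}. Hence the residual functions in $U^{\relu}_{L,\kappa}$ are convolutional ReLU networks with kernels of radius $r$ in the first layer and of radius $0$ afterwards.

Unless stated otherwise, we assume
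\[
L\ge2,\qquad N\ge 2rL+1,\qquad R=\#Q_L=(2rL+1)^D .
\]
We shall use repeatedly that
\begin{equation}\label{eq:composition}
\Lip\big((\id+G')\circ(\id+G)-\id\big)\le(1+\Lip G')(1+\Lip G)-1 .
\end{equation}
The following lemma bounds the influence of distant entries.

\begin{lemma}\label{lem:influence}
Let $F$ be as in \eqref{eq:network}, with any $L\in\N$. Let $e_k$ be the $k$-th elementary symmetric polynomial in $\Lip(G_1),\dots,\Lip(G_L)$, with $e_0=1$ and $e_k=0$ for $k>L$. For all $x,x'\in\R^d$ and sites $i,i'$,
\[
|F(x)_i-F(x')_{i'}|\le\sum_{k\ge0}e_k\max_{v\in Q_k}|x_{i+v}-x'_{i'+v}| .
\]
\end{lemma}
\begin{proof}
By translation equivariance we may take $i=i'=0$. Let $\Delta_\ell(k)$ be the largest difference on $Q_k$ between the two signals after $\ell$ blocks. Then
\[
\Delta_\ell(k)\le\Delta_{\ell-1}(k)+\Lip(G_\ell)\,\Delta_{\ell-1}(k+1).
\]
Iterating this from $\Delta_L(0)$ gives the claim.
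\end{proof}

\section{The hat function for several blocks}\label{se:hat}

\subsection{A hat function spans at most half of the receptive field}

\begin{theorem}\label{thm:half}
Let $D=1$, $d\ge2R$, $(1+\kappa)^L<2$, and $0\le n_-,n_+\le rL$. Suppose that $F\in U_{L,\kappa}$ satisfies
\[
F(x)_i=x_i+f(x_{i-n_-},\dots,x_{i+n_+})\qquad\text{for all }x\in\R^d\text{ and all }i,
\]
where $f\ne0$ has compact support. Then $n_-+n_+\le r(L+1)$.
\end{theorem}
\begin{proof}
Assume $n_-+n_+>r(L+1)$ and put $k=\lceil n_+/r\rceil-1$. Then $1\le k<L$, $n_+>rk$ and $n_->r(L-k)$. Write $F=B\circ H$, where $B$ consists of the last $k$ blocks. The maps $B$ and $H$ have radii $rk$ and $r(L-k)$, and $q=\Lip(B-\id)<1$ by \eqref{eq:composition}. The sets
\[
E=\{i:|i+n_-|\le r(L-k)\}\subset[-2rL,-1],\qquad C=\{i:|i-n_+|\le rk\}\subset[1,2rL]
\]
and $\{0\}$ are pairwise disjoint modulo $d$.

Choose $K$ such that $f$ vanishes whenever one of its arguments has modulus at least $K$. Call a signal \emph{inactive} if any $n_-+n_++1$ consecutive entries include one of modulus at least $K$. Then $F$ fixes every inactive signal. Choose $x$ with $f(x_{-n_-},\dots,x_{n_+})\neq0$ and with all other entries equal to $K$. Thus $F(x)$ differs from $x$ exactly at the site $0$. Replacing $x_{-n_-}$ by $K$ gives an inactive signal $x'$.

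Obtain $\tilde y$ from $H(x')$ by adding a large number $M$ to the entry at $n_+$, and put $\tilde x=B(\tilde y)$. Since $B(H(x'))=x'$, we have $\tilde x=x'$ outside $C$ and
\[
\tilde x_{n_+}\ge x'_{n_+}+(1-q)M\ge K .
\]
Obtain $\hat x$ from $\tilde x$ by resetting the entry at $-n_-$ to $x_{-n_-}$. Then $\hat x=x$ outside $C$. The entries of $\tilde x$ and $\hat x$ of modulus less than $K$ lie in the two separated runs $[-n_-,n_+-1]$ and $[n_++1,n_++rk]$, so both signals are inactive. In particular $B(H(\tilde x))=\tilde x=B(\tilde y)$, and hence $H(\tilde x)=\tilde y$.

Let $y=H(x)$ and $\hat y=H(\hat x)$. Outside $E$ we have $y=H(x')$ and $\hat y=\tilde y$. Therefore $\hat y-y$ is supported in $E\cup\{n_+\}$. On $E$,
\[
B(\hat y)=\hat x=x=B(y),
\]
and the outputs of $B$ on $E$ do not depend on the entry at $n_+$. It follows that $\max_E|\hat y-y|\le q\max_E|\hat y-y|$. So $\hat y$ and $y$ differ only at $n_+$. As $0\notin C$, we obtain
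\[
F(x)_0=B(y)_0=B(\hat y)_0=\hat x_0=x_0,
\]
a contradiction.
\end{proof}

\subsection{Relays}

A convolutional block applies the same rule at every site. To give sites different tasks, we use the values of the signal as labels. Fix pairwise disjoint bounded open intervals $I_v\subset\R$, $v\in Q_L$. A site $i$ has the \emph{label} $v$ in $x$ if $x_i\in I_v$. Put $\eta=\kappa/6$.

\begin{definition}[Gates and relays]
A gate for a label $v$ with $\lambda(v)<L$ is an $\eta$-Lipschitz rule $g_v$ of radius $r$ whose value at a site $i$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It vanishes unless $x_i\in I_v$.
\item Apart from $x_i$, it depends only on the projections of the entries $x_{i+w-v}$ onto $\overline{I_w}$, where $\lambda(w)=\lambda(v)+1$ and $\|w-v\|_\infty\le r$.
\end{enumerate}
We write $g_v^i(t;x)$ for this value with $x_i$ replaced by $t$. A relay is a family $\mathbf g=(g_v)_{v\in Q_L}$ of gates, with $g_v=0$ on level $L$.
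\end{definition}

The function $t\mapsto t+g^i_v(t;x)$ is an increasing homeomorphism of $\R$ that fixes every point outside $I_v$. A relay therefore defines the following maps, each of which acts on all sites simultaneously and leaves unlabelled sites unchanged.
\begin{itemize}
\item $W_j[\mathbf g]$ replaces $x_i$ by $x_i+g_v^i(x_i;x)$ at the sites whose label $v$ has level $j$.
\item $V[\mathbf g]$ replaces $x_i$, at every site with a label $v$, by the solution $t$ of $t+g_v^i(t;x)=x_i$.
\end{itemize}
Let $W[\mathbf g]=W_0[\mathbf g]\circ\dots\circ W_{L-1}[\mathbf g]$. This map carries information from level $L$ to level $0$ in $L$ steps, but a single step undoes it.

\begin{lemma}\label{lem:relay}
Let $\mathbf g,\mathbf g',\mathbf g''$ be relays, and let $\Psi$ be the map $W_0$ of any relay.
\begin{enumerate}[label=(\alph*)]
\item All these maps preserve labels. They change the projection of an entry onto $\overline{I_w}$ only if that entry has the label $w$.
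\item If $y=W[\mathbf g](u)$, then $y_i=u_i+g_v^i(u_i;y)$ at every site $i$ with a label $v$. In particular, $V[\mathbf g]\circ W[\mathbf g]=\id$.
\item The maps $V[\mathbf g]$ and $V[\mathbf g'']\circ\Psi\circ W[\mathbf g']\circ V[\mathbf g]$ belong to $U_{L,\kappa}$. They belong to $U^{\relu}_{L,\kappa}$ if all gates are piecewise affine.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each $I_v$ is mapped onto itself, and the projection onto $\overline{I_w}$ is constant on $I_v$ for $v\ne w$.

(b) A site with the label $v$ changes only in the step $W_{\lambda(v)}$. At that time, all entries with labels of level $\lambda(v)+1$ have their final values. By (a), so do all projections that its gate reads.

(c) The rule of $W_j-\id$ is a sum of $\eta$-Lipschitz functions that vanish outside the disjoint open slabs $\{x_i\in I_v\}$. Such a sum is $\eta$-Lipschitz, because a segment that leaves a slab contains a point where all summands vanish.

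For $V$, write $t+g(t,\nu)=t'$, where $\nu$ lists the neighbouring entries. Two such relations give
\[
|\Delta g|\le\eta\max\{|\Delta t|,\|\Delta\nu\|_\infty\}\le\eta\max\{|\Delta t'|,\|\Delta\nu\|_\infty\}+\eta|\Delta g| .
\]
The same argument with slabs yields $\Lip(V-\id)\le2\eta$. Adding identity blocks shows that $V[\mathbf g]\in U_{L,\kappa}$.

We split the second map into the following $L$ blocks, in the order of their application:
\[
W_{L-1}[\mathbf g']\circ V[\mathbf g],\qquad W_{L-2}[\mathbf g'],\ \dots,\ W_1[\mathbf g'],\qquad V[\mathbf g'']\circ\Psi\circ W_0[\mathbf g'] .
\]
The first block has radius $r$, since $V[\mathbf g]$ does not change the projections of level $L$ that $W_{L-1}[\mathbf g']$ reads. The last block has radius $r$, since $W_0[\mathbf g']$ and $\Psi$ change only entries with the label $0$, and no gate reads a neighbour through $\overline{I_0}$. By \eqref{eq:composition} and $\eta\le1/6$, all residual functions have Lipschitz constant at most $(1+2\eta)(1+\eta)^2-1\le5\eta\le\kappa$. Finally, inverses and compositions of piecewise affine homeomorphisms are piecewise affine.
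\end{proof}

\subsection{Two networks that differ only on a small box}

We avoid the obstruction of Theorem~\ref{thm:half} by comparing two networks, neither of which is the identity. Two relays add numbers $p_-/\alpha$ and $p_+/\alpha$ to the entries $\xi_-$ and $\xi_+$ on either side of the centre. Each number vanishes unless its half of the receptive field is close to a prescribed pattern. The centre cannot isolate $p_\pm$, but with the first and the last block it can form
\begin{equation}\label{eq:polar}
\alpha\Big(\xi_-+\frac{p_-}{\alpha}\Big)\Big(\xi_++\frac{p_+}{\alpha}\Big)-\alpha\,\xi_-\xi_+=p_-\xi_++p_+\xi_-+\frac{p_-p_+}{\alpha}.
\end{equation}
This depends on $\alpha$ only if both halves match.

\begin{lemma}\label{lem:pair}
Let $D=1$, $h>0$, and $z\in[0,1]^{Q_L}$ be such that the intervals $I_v=(z_v-h,z_v+h)$ are pairwise disjoint. There are $F_z^1,F_z^2\in U_{L,\kappa}$ such that
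\begin{enumerate}[label=(\alph*)]
\item $F_z^1(x)_i\ne F_z^2(x)_i$ only if $x_{i+v}\in I_v$ for all $v\in Q_L$,
\item $\|F_z^1-F_z^2\|\ge\frac h4(\kappa/66)^{2L-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu=\eta/11=\kappa/66$ and $\alpha\in\{1,2\}$. Let $\xi_w(t)$ be the projection of $(t-z_w)/h$ onto $[-1,1]$. In a gate for $v$ evaluated at $i$, we abbreviate $\xi_w=\xi_w(x_{i+w-v})$. For a set $A$ of labels put $\Lambda_A=\min_{w\in A}(1-|\xi_w|)$, with $\Lambda_\emptyset=1$.

For $v=\pm rj$ with $1\le j<L$, let $v^+=\pm r(j+1)$. Let $A_v$ consist of the integers from $v$ to $v^+$, including $v$ and excluding $v^+$. Define
\[
g'_v=\mu h\,\Lambda_{A_v}\,\xi_{v^+}\quad(j\le L-2),\qquad g'_v=\frac{\mu h}{\alpha}\,\Lambda_{A_v\cup\{v^+\}}\quad(j=L-1).
\]
These rules are $2\mu$-Lipschitz. For the centre, let
\[
\phi_\tau(\xi)=\frac{\xi+\tanh\tau}{1+\xi\tanh\tau}
\]
be the flow of $\dot\xi=1-\xi^2$ on $[-1,1]$. With $A_0=\{w:0<|w|<r\}$, define
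\[
g'_0=h\big(\phi_\tau(\xi_0)-\xi_0\big),\qquad\tau=\alpha\mu\,\Lambda_{A_0}\,\xi_{-r}\,\xi_r .
\]
We have $|\tau|\le2\mu$, $\Lip(\tau)\le6\mu/h$, $|\partial_\tau\phi_\tau|\le1$, and $|\partial_\xi\phi_\tau-1|\le e^{4\mu}-1\le5\mu$. Hence $\Lip(g_0')\le11\mu=\eta$. All other gates are zero.

This defines a relay $\mathbf g'$. Obtain $\mathbf g$ from it by setting the gates of level $L-1$ to zero, and obtain $\mathbf g''$ from it by setting the gate for $0$ to zero. By Lemma~\ref{lem:relay},
\[
F_z^\alpha=V[\mathbf g'']\circ W[\mathbf g']\circ V[\mathbf g]\in U_{L,\kappa}.
\]

Fix $x$, and put $u=V[\mathbf g](x)$ and $y=W[\mathbf g'](u)$. If a site $i$ does not have the label $0$, then $F_z^\alpha(x)_i=u_i$ by Lemma~\ref{lem:relay}(b), and this does not depend on $\alpha$.

Now let $i$ have the label $0$, and put $\delta_v=\xi_v(y_{i+v})-\xi_v(x_{i+v})$. Write $\Lambda_A(u)$ for $\Lambda_A$ evaluated at the numbers $\xi_w(u_{i+w})$. For $0\notin A$, this does not depend on $\alpha$. If $r$ does not divide $w$, then $\xi_w$ has the same value in $x$, $u$ and $y$. Subtracting the equation that defines $u_{i+v}$ from the equation in Lemma~\ref{lem:relay}(b) therefore gives, for $v=\pm rj$,
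\[
\delta_v=\mu\,\Lambda_{A_v}(u)\,\delta_{v^+}\quad(1\le j\le L-2),\qquad\delta_v=\frac\mu\alpha\,\Lambda_{A_v\cup\{v^+\}}(u)\quad(j=L-1).
\]
If the site $i+v$ does not have the label $v$, both sides are zero, so the formulas hold in that case too. Thus $\delta_{\pm r}=p_\pm/\alpha$, where $p_\pm$ does not depend on $\alpha$. Moreover, $p_\pm=0$ unless $x_{i+w}\in I_w$ for all $w$ with $r\le\pm w\le rL$.

At the site $i$, the map $V[\mathbf g]$ applies $\phi_{-\tau(x)}$ and $W[\mathbf g']$ applies $\phi_{\tau(y)}$. By \eqref{eq:polar},
\[
F_z^\alpha(x)_i=z_0+h\,\phi_s\big(\xi_0(x_i)\big),\qquad s=\mu\Lambda_{A_0}(u)\Big(p_-\xi_r(x_{i+r})+p_+\xi_{-r}(x_{i-r})+\frac{p_-p_+}{\alpha}\Big).
\]
This depends on $\alpha$ only if $\Lambda_{A_0}(u)\,p_-p_+\ne0$, which proves (a).

For (b), choose $x\in[0,1]^d$ with $x_v=z_v$ on $Q_L$. Then $u=x$ on $Q_L$ and $p_\pm=\mu^{L-1}$, so
\[
F_z^\alpha(x)_0=z_0+h\tanh(\mu^{2L-1}/\alpha).
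\]
It remains to note that $\tanh b-\tanh(b/2)\ge b/4$ for $0\le b\le1/2$.
\end{proof}

\subsection{A hat function on a face of the cube}

The common part of $F_z^1$ and $F_z^2$ reveals information about $z$, which an adaptive algorithm could use. In our second construction the common part does not depend on $z$. The relay adds a weighted distance from the pattern to the central entry. Since this entry is nonnegative, the sum is small only if both terms are small.

\begin{lemma}\label{lem:face}
Let $\mu=\kappa/(48(2r+1)^D)$, $\omega=1/(2R)$, $0<\theta\le1$, and $\beta_j=\theta\mu^{L-j}\omega/8$. Enumerate $\{0,\frac1R,\dots,\frac{R-1}R\}$ as $(c_v)_{v\in Q_L}$ with $c_0=0$. There is $F_*\in U^{\relu}_{L,\kappa}$ with the following property. For every $z\in\R^{Q_L}$ with $z_0=0$ and $|z_v-c_v|\le\omega/8$ for all $v$, there is $F_z\in U^{\relu}_{L,\kappa}$ such that
\begin{enumerate}[label=(\alph*)]
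\item if $x\in[0,1]^d$ and $F_z(x)\ne F_*(x)$, then some site $i$ satisfies $|x_{i+v}-z_v|<\beta_{\lambda(v)}$ for all $v\in Q_L$,
\item $\|F_z-F_*\|\ge\eta\beta_0$.
\end{enumerate}
The numbers of layers and channels of these networks are bounded in terms of $r$, $L$ and $D$.
\end{lemma}
\begin{proof}
Let $I_v=(c_v-\omega,c_v+\omega)$. Define the parent of $w\ne0$ by projecting each coordinate of $w$ onto $[-r(\lambda(w)-1),r(\lambda(w)-1)]$. The parent has level $\lambda(w)-1$ and is within distance $r$ of $w$. This makes $Q_L$ a tree with root $0$, in which the set $\mathrm{ch}(v)$ of children of $v$ has at most $(2r+1)^D$ elements.

Put $\pi_w(t)=\min\{\sigma(t-c_w+\omega),2\omega\}$ and $\tau_v(t)=\eta\,\sigma(\omega-|t-c_v|)$. With $\pi_w$ evaluated at $x_{i+w-v}$, define
\begin{align*}
g_v&=\min\{\tau_v(x_i),s_v\},& s_v&=\mu\sum_{w\in\mathrm{ch}(v)}\pi_w,\\
g'_v&=\min\{\tau_v(x_i),s'_v\},& s'_v&=\mu\sum_{w\in\mathrm{ch}(v)}\big(\pi_w+|\pi_w-\pi_w(z_w)|\big).
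\end{align*}
Both $s_v$ and $s_v'$ are $\eta$-Lipschitz with values in $[0,\eta\omega/2]$. Hence $\mathbf g$ and $\mathbf g'$ are piecewise affine relays. Let $\Psi(x)_i=x_i+\eta\,\sigma(\beta_0-|x_i|)$ and
\[
F_*=V[\mathbf g],\qquad F_z=V[\mathbf g']\circ\Psi\circ W[\mathbf g']\circ V[\mathbf g].
\]
By Lemma~\ref{lem:relay}, both maps lie in $U^{\relu}_{L,\kappa}$. The inverse of $t\mapsto t+\min\{\tau_v(t),s\}$ is $t\mapsto\max\{(\id+\tau_v)^{-1}(t),t-s\}$, so all rules are given by formulas whose size is bounded in terms of $r$, $L$ and $D$.

Fix $x\in[0,1]^d$, and put $u=F_*(x)$ and $y=W[\mathbf g'](u)$. At a site $i$ with the label $v$,
\[
x_i=u_i+\min\{\tau_v(u_i),s_v(x)\},\qquad y_i=u_i+\min\{\tau_v(u_i),s'_v(y)\}.
\]
The functions $\pi_w$ are nondecreasing and $s_v'\ge s_v$. Downward induction on the level, together with Lemma~\ref{lem:relay}(a), shows that $y\ge x$ at every site.

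Suppose that $|x_{i+v}-c_v|\le\omega/4$ for some $i$ and $v$. Then $|u_{i+v}-c_v|\le\omega/2$, so $\tau_v(u_{i+v})\ge\eta\omega/2$ and both minima equal their second argument. Therefore
\begin{equation}\label{eq:sum}
y_{i+v}-x_{i+v}=\mu\sum_{w\in\mathrm{ch}(v)}\Big(\pi_w(y_{i+w})-\pi_w(x_{i+w})+|\pi_w(y_{i+w})-\pi_w(z_w)|\Big).
\end{equation}

If $\Psi(y)=y$, then $F_z(x)=u=F_*(x)$. So $F_z(x)\neq F_*(x)$ implies $0\le x_i\le y_i<\beta_0$ for some $i$. We claim that
\[
|x_{i+v}-z_v|<\beta_{\lambda(v)}\quad\text{and}\quad y_{i+v}-x_{i+v}<\beta_{\lambda(v)}\qquad\text{for all }v\in Q_L .
\]
This holds for $v=0$. If it holds for $v$, then \eqref{eq:sum} applies, because $\beta_{\lambda(v)}\le\omega/8$. The summands in \eqref{eq:sum} are nonnegative, so the summand of a child $w$ is less than $\beta_{\lambda(v)}/\mu=\beta_{\lambda(w)}$. Thus $\pi_w(x_{i+w})$, $\pi_w(y_{i+w})$ and $\pi_w(z_w)$ have mutual distances less than $\beta_{\lambda(w)}\le\omega/8$. All three lie in $(0,2\omega)$, so their arguments lie in $I_w$, where $\pi_w$ is a translation. The claim follows for $w$, and (a) is proved.

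For (b), choose $x\in[0,1]^d$ with $x_v=z_v$ on $Q_L$. Starting at the leaves, \eqref{eq:sum} gives $y=x$ on $Q_L$. Hence $y_0=0$ and $\Psi(y)_0=\eta\beta_0$. On $[-\omega/4,\omega/4]$, the map $V[\mathbf g']$ just subtracts $s_0'$, which $\Psi$ does not affect. Thus $F_z(x)_0-F_*(x)_0=\eta\beta_0$.
\end{proof}

\section{Complexity in terms of the number of samples}\label{se:sampling}

We use the nonadaptive algorithms of \cite{LGP} and the adaptive algorithms of \cite{BGV}.

\begin{definition}[Algorithms and optimal errors]
A deterministic algorithm $A$ with $m$ samples evaluates $F$ at $m$ points of $[0,1]^d$ and returns a function $A(F)$ that depends only on the observed values. It is nonadaptive if the points are fixed in advance, and adaptive if each point may depend on the earlier values.

A random algorithm with $m$ samples on average is a family $(A_s)_{s\in S}$ of deterministic algorithms, indexed by a probability space, in which $A_s$ uses $\mathbf m(s)$ samples and $\mathbb E\,\mathbf m\le m$. We require $\mathbf m$ and $s\mapsto\|F-A_s(F)\|$ to be measurable. The optimal error on a class $U$ is
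\[
\err_m^{MC}(U)=\inf_{(A_s)}\ \sup_{F\in U}\ \mathbb E\,\|F-A_s(F)\|,
\]
where the $A_s$ are nonadaptive. Admitting adaptive $A_s$ defines $\err_m^{ad}(U)\le\err_m^{MC}(U)$.
\end{definition}

\begin{lemma}\label{lem:average}
Let $\Gamma$ be a finite nonempty set, and let $F_z,F_z'\in U$ satisfy $\|F_z-F_z'\|\ge a$ for all $z\in\Gamma$. Suppose that, for each $x\in[0,1]^d$, the proportion of $z$ with $F_z(x)\ne F_z'(x)$ is at most $1/(2m)$. Then $\err_m^{MC}(U)\ge a/4$. If $F_z'$ does not depend on $z$, then also $\err_m^{ad}(U)\ge a/4$.
\end{lemma}
\begin{proof}
In both cases, the points at which $A_s$ evaluates $F'_z$ do not depend on $z$. For a proportion at least $1-\mathbf m(s)/(2m)$ of the $z$, the maps $F_z$ and $F'_z$ agree at all these points, and then $A_s(F_z)=A_s(F_z')$. The triangle inequality gives
\[
\frac1{\#\Gamma}\sum_{z\in\Gamma}\big(\|F_z-A_s(F_z)\|+\|F'_z-A_s(F'_z)\|\big)\ge a\Big(1-\frac{\mathbf m(s)}{2m}\Big).
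\]
The expectation of the right-hand side is at least $a/2$.
\end{proof}

The upper bounds use that one sample has room for many receptive fields.

\begin{lemma}\label{lem:upper}
Let $2rn+1\le N$, and let $M_0\ge\dots\ge M_n\ge1$ be integers with
\[
\prod_{v\in Q_n}M_{\lambda(v)}\le\max\Big\{1,\frac{md}{2^D\#Q_n}\Big\}.
\]
There is a nonadaptive deterministic algorithm $A$ with $m$ samples such that every $F$ as in Lemma~\ref{lem:influence} satisfies
\[
\|F-A(F)\|\le\sum_{k\le n}\frac{e_k}{2M_k}+\sum_{k>n}e_k .
\]
In particular, such an algorithm achieves the error $3(1+\kappa)^L(md)^{-1/R}$ on $U_{L,\kappa}$.
\end{lemma}
\begin{proof}
Consider the patterns on $Q_n$ whose entry at $v$ is the midpoint of one of $M_{\lambda(v)}$ equal subintervals of $[0,1]$. A signal contains at least
\[
\lfloor N/(2rn+1)\rfloor^D\ge\max\{1,d/(2^D\#Q_n)\}
\]
disjoint translates of $Q_n$. Hence all patterns fit into $m$ sample points. To approximate $F(x)_i$, round $(x_{i+v})_{v\in Q_n}$ to a pattern and return the output observed at the centre of that pattern. Lemma~\ref{lem:influence} gives the error bound.

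For the last claim, put $n=L$, $b=(md/(2^DR))^{1/R}$, and $M_k=\max\{1,\lfloor b\rfloor\}\ge b/2$. Then use $\sum_ke_k\le(1+\kappa)^L$ and $2^DR\le R^2\le3^R$.
\end{proof}

\subsection{The case of nonadaptive sampling}

\begin{theorem}\label{thm:main}
Let $D=1$, $L\ge2$, $0<\kappa<1$, $R=2rL+1$, and $d\ge R$. For all $m\in\N$,
\[
\frac{(\kappa/66)^{2L-1}}{96R}\,(md)^{-1/R}\le\err_m^{MC}(U_{L,\kappa})\le3(1+\kappa)^L(md)^{-1/R}.
\]
The same bounds hold for $U^{\relu}_{L,\kappa}$ if the infimum is restricted to algorithms whose sample points all lie in a countable set independent of $s$. This includes every nonadaptive deterministic algorithm.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, let
\[
M=\lceil(2md)^{1/R}\rceil\le3(md)^{1/R},\qquad h=\frac1{2RM}.
\]
Cut $[0,1]$ into $RM$ intervals of length $2h$, and assign $M$ of them to each $v\in Q_L$. Let $\Gamma$ consist of the $M^R$ patterns $z$ in which every $z_v$ is the midpoint of an interval assigned to $v$. Take the pairs $F_z^1,F_z^2$ from Lemma~\ref{lem:pair}.

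For fixed $x$ and $i$, at most one $z\in\Gamma$ satisfies $|x_{i+v}-z_v|<h$ for all $v$. So the proportion of $z$ with $F_z^1(x)\ne F_z^2(x)$ is at most $dM^{-R}\le1/(2m)$. Lemma~\ref{lem:average} gives
\[
\err_m^{MC}(U_{L,\kappa})\ge\frac h{16}(\kappa/66)^{2L-1}\ge\frac{(\kappa/66)^{2L-1}}{96R}(md)^{-1/R}.
\]

Now let $(A_s)$ sample only from a countable set $\{x^{(1)},x^{(2)},\dots\}$. By enlarging this set we may assume that it is dense in $[0,1]^d$. We show that $(A_s)$ has the same worst-case error on both classes.

Let $F\in U_{L,\kappa}$ have the rules $g_1,\dots,g_L$. Let $P_{\ell,n}$ be the finite set of arguments at which $g_\ell$ is evaluated when $F$ is applied to $x^{(1)},\dots,x^{(n)}$. The McShane extension \cite{McS}
\[
g_{\ell,n}(p)=\min_{p'\in P_{\ell,n}}\big(g_\ell(p')+\kappa\|p-p'\|_\infty\big)
\]
is piecewise affine, $\kappa$-Lipschitz, and equal to $g_\ell$ on $P_{\ell,n}$. These rules define $F_n\in U^{\relu}_{L,\kappa}$ with $F_n=F$ at $x^{(1)},\dots,x^{(n)}$. The maps $F_n$ have a common Lipschitz bound, so $\|F_n-F\|\to0$. For every $s$, we have $A_s(F_n)=A_s(F)$ once $n$ is large. Fatou's lemma gives
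\[
\mathbb E\,\|F-A_s(F)\|\le\liminf_{n\to\infty}\mathbb E\,\|F_n-A_s(F_n)\|. \qedhere
\]
\end{proof}

\begin{remark}
Take $r=1$ and $d=2L+1$. Then the rate $m^{-1/d}$ of \cite{LGP} holds although each block sees only three entries and may be arbitrarily close to the identity. On the other hand, the upper bound never uses $\kappa<1$. Thus dropping invertibility does not change the order in Theorem~\ref{thm:main}.
\end{remark}

\subsection{The case of adaptive sampling}

\begin{theorem}\label{thm:adaptive}
Let $D\in\N$, $L\ge2$, $0<\kappa<1$, $N\ge2rL+1$, $R=(2rL+1)^D$, and $\mu=\kappa/(48(2r+1)^D)$. For all $m\in\N$,
\[
\frac{\kappa\mu^L}{384R}\,(2md)^{-1/(R-1)}\le\err_m^{ad}(U^{\relu}_{L,\kappa})\le\err_m^{MC}(U_{L,\kappa})\le3(1+\kappa)^L(md)^{-1/R}.
\]
The lower bound holds already for networks whose numbers of layers and channels depend only on $r$, $L$ and $D$.
\end{theorem}
\begin{proof}
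The upper bound is Lemma~\ref{lem:upper}. For the lower bound we use Lemma~\ref{lem:face}. Let $\Gamma$ consist of the patterns with $z_0=0$ in which each $z_v$, $v\ne0$, runs through a grid of spacing $2\beta_{\lambda(v)}$ in $[c_v-\omega/8,c_v+\omega/8]$. This grid can be chosen with at least $\omega/(8\beta_{\lambda(v)})$ points.

For fixed $x$ and $i$, at most one $z\in\Gamma$ satisfies the inequalities in Lemma~\ref{lem:face}(a). Put
\[
S_n=\sum_{v\in Q_n}(n-\lambda(v))=\sum_{j=0}^{n-1}\#Q_j .
\]
The proportion of $z$ with $F_z(x)\neq F_*(x)$ is then at most
\[
d\prod_{v\in Q_L\setminus\{0\}}\theta\mu^{L-\lambda(v)}=d\,\theta^{R-1}\mu^{S_L-L}.
\]
Lemma~\ref{lem:average} with $a=\eta\beta_0=\kappa\theta\mu^L/(96R)$ gives
\begin{equation}\label{eq:general}
\err_m^{ad}(U^{\relu}_{L,\kappa})\ge\frac{\kappa\theta\mu^L}{384R}\qquad\text{whenever}\qquad2md\,\theta^{R-1}\mu^{S_L-L}\le1 .
\end{equation}
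Since $S_L\ge L$, we may choose $\theta=(2md)^{-1/(R-1)}$.
\end{proof}

When the depth is unbounded, the one undecided pixel no longer affects the leading term.

\begin{corollary}\label{cor:budget}
Fix $D$, $r$ and $T>0$. Let $U^T$ be the set of networks \eqref{eq:network} of any depth whose residual functions have radius $r$ and satisfy $\Lip(G_\ell)<1$ and $\sum_\ell\Lip(G_\ell)\le T$. As $X=\log(md)\to\infty$ subject to $X\le N^{D+1}$,
\[
\log\frac1{\err_m^{ad}(U^T)}\sim\log\frac1{\err_m^{MC}(U^T)}\sim\left(\frac{X(\log X)^D}{(2r)^D(D+1)^{D-1}}\right)^{1/(D+1)}.
\]
The same holds for the ReLU networks in $U^T$.
\end{corollary}
\begin{proof}
We have $S_n\sim cn^{D+1}$ with $c=(2r)^D/(D+1)$. Define $n_*>1$ by $cn_*^{D+1}\log n_*=X$. Then $n_*=o(N)$, and $n_*\log n_*$ is asymptotic to the right-hand side of the claim. Fix $0<\delta<1$.

For the upper bound on the error, take $n=\lfloor(1-\delta)n_*\rfloor$ and $M_k=n^{n-k}$. The logarithm of the number of patterns is $S_n\log n\sim(1-\delta)^{D+1}X$, while $\log(2^D\#Q_n)=O(\log X)$. So Lemma~\ref{lem:upper} applies for large $X$. Since $e_k\le T^k/k!$, the error is at most
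\[
\sum_{k\ge0}\frac{T^k}{k!}\,n^{k-n}=e^{Tn}n^{-n}=\exp\big(-(1-\delta+o(1))\,n_*\log n_*\big).
\]

For the lower bound, take $L=\lceil(1+\delta)n_*\rceil$, $\kappa=T/L$ and $\theta=1$. Then $\log(1/\mu)=\log L+O(1)$ and $(S_L-L)\log(1/\mu)\sim(1+\delta)^{D+1}X$. So \eqref{eq:general} applies for large $X$, and the error is at least
\[
\frac{\kappa\mu^L}{384R}=\exp\big(-(1+\delta+o(1))\,n_*\log n_*\big).
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\section{Summary and future work}\label{se:summary}

We determined how much a cascade of invertible local blocks can hide from point samples. With small Lipschitz constants, it can add to the identity a hat function on at most about half of its receptive field. Two such cascades can nevertheless differ only on inputs that contain a prescribed pattern on the entire receptive field. As a result, the optimal nonadaptive error for one-dimensional signals has the order $(md)^{-1/(2rL+1)}$. Every additional block raises the effective dimension by $2r$, and adaptive sampling lowers the total by at most one.

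The following questions remain open.
\begin{enumerate}
\item Is the effective dimension $R-1$ or $R$ for adaptive sampling? The same gap remains for $D\ge2$, and for ReLU networks under arbitrary continuous sampling distributions.
\item Lemma~\ref{lem:face} uses a face of the cube. How much can adaptive algorithms gain if they may sample outside the domain on which the error is measured?
\item Is the width in Theorem~\ref{thm:half} attained for every $L$, and does the bound persist for Lipschitz constants close to $1$?
\end{enumerate}

\end{document}
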